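# Beyond Eigenvector Derivatives: A Counting Proof of the Error Bound for the Evolving Graph Fourier Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Bastos et al. (2024) that bounds the distance between the Evolving Graph Fourier Transform (*EFT*) and the exact eigenbasis of the joint Laplacian of a temporal graph. The original argument differentiates eigenvectors and integrates their motion. Ours uses Parseval's identity and the pigeonhole principle, and quotes no perturbation theorem. It bounds each basis vector separately, allows directed or undirected time edges, and lowers the dependence on the number of nodes from $N^{3/2}$ to $N^{1/2}$. For undirected time edges and at least three snapshots we give a second proof, by a single commutator. It shows that in this case the theorem is no stronger than the trivial bound.

## 1 Introduction

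Signals on social, financial and communication networks live on graphs whose edges change with time. There are two natural Fourier bases for such signals. The first comes from linking all snapshots into one graph and diagonalizing its Laplacian, which is called the absolute decomposition (*AD*). The second comes from transforming each snapshot separately and then transforming along time. This is the *EFT* of Bastos et al. (2024), and it is much cheaper to compute. Their main theorem bounds the distance between the two bases by the rate at which the graph changes.

The published proof follows the eigenvectors as they move. It differentiates the eigenvalue equation, solves for the derivative in a dual basis, removes the normal component, integrates, and applies a theorem on norms of tensor products. This requires a simple spectrum along a whole deformation from the static joint Laplacian to the evolving one, although the statement involves only the gap of the latter.

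We observe that the motion need not be followed. If the graph changes by at least half a spectral gap, the bound is trivial. Otherwise, small discs around the eigenvalues are disjoint, and counting the discs pairs the two eigenbases. Our contributions are these:

- We prove the theorem of Bastos et al., and the discrete form in their appendix, with an explicit constant and a factor $N$ to spare. The whole proof is Lemma 1 and Theorem 1 (Appendix A.1).
- For undirected time edges, we show that the bound also holds in the unweighted Frobenius norm, however finely time is sampled (Theorem 2).
- We extend the proof to unsampled time and examine how informative the bound is (Appendix B).

## 2 Related Work

**Spectral Transforms for Temporal Graphs:** Loukas and Foucard (2016) defined a joint time-vertex Fourier transform on a fixed graph, and Bastos et al. (2024) extended it to evolving graphs. Theirs is the only earlier proof of the error bound that we know. We keep one idea from it, which is to compare both transforms with that of the graph frozen at time zero. Kuncheva and Kounchev (2023) also approximate a slowly changing network by a constant periodic one, and they point out the double eigenvalues that underlie our Theorem 2. Li et al. (2026) apply the Davis–Kahan theorem to compare the eigenbasis of each snapshot with that of the average Laplacian. This parallels the first half of our proof.

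**Matrix Perturbation Theory:** Our ingredients are classical. Lemma 1 combines the eigenvalue inclusion of Bauer and Fike (1960) with the residual argument behind the $\sin\theta$ theorem of Davis and Kahan (1970). For real symmetric matrices its inequality is due to Yu, Wang and Samworth (2015), who pair the eigenvalues by Weyl's inequality. We pair them by counting, which keeps the proof self-contained and covers the non-normal Laplacian that directed time edges produce. Bounding gaps by commutators, as in Theorem 2, is also an established method (see Harrell, 2003). What we contribute is the reduction of the *EFT* theorem to these elementary steps.

## 3 Preliminaries

**Common Notations:** We write $\langle x,y\rangle=x^*y$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. If $A$ has eigenvalues $a_i$, listed with algebraic multiplicity, then $\operatorname{gap}(A)=\min_{i\ne j}|a_i-a_j|$.

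**Temporal Graph:** A graph on $N\ge2$ nodes is observed at $M$ times $t=0,\,T/M,\dots,(M-1)T/M$. Its Laplacians $L_t$, combinatorial or normalized, are real symmetric and satisfy
$$\|L_t-L_s\|\le\delta\,|t-s|.$$
For a differentiable evolution one may take $\delta=(\|\dot L_G\|)_{\max}$, in either matrix norm. The number $M$ is arbitrary, and $M=T$ is the discrete case of Bastos et al.

**Joint Laplacian:** Let $S$ be the cyclic shift $(Sx)(t)=x(t-T/M)$. The Laplacian $R$ of the time ring is a positive multiple of $I-S$ if the time edges are directed, and of $2I-S-S^\top$ if they are undirected. Bastos et al. describe directed edges but work with a symmetric quadratic form. To cover both, we let $R$ be any circulant matrix. The joint Laplacian, their $L_{\mathcal{J_D}}$, is
$$J=R\otimes I_N+\operatorname{diag}_t(L_t).$$
As in their theorem, the gaps $\Delta_G=\min_t\operatorname{gap}(L_t)$ and $\Delta_J=\operatorname{gap}(J)$ are assumed positive.

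**The Two Transforms:** The vectors $f_k(t)=M^{-1/2}e^{-2\pi\mathrm ikt/T}$, for $k$ modulo $M$, form an orthonormal eigenbasis of $R$. Let $u_1(t),\dots,u_N(t)$ be real unit eigenvectors of $L_t$ in increasing order of eigenvalue. We fix their signs by $\langle u_l(0),u_l(t)\rangle\ge0$; Remark 1 covers signs chosen by continuity. The *EFT* matrix $\Psi_D$ has the unit rows
$$\psi_{kl}(t)=f_k(t)\,u_l(t).$$
The rows $w_{kl}$ of the *AD* matrix $\Psi_{AD}$ are unit right eigenvectors of $J$. They are defined only up to order and phase, so any comparison with $\Psi_D$ is made after aligning these.

**The Bound to Be Proved:** Theorem 1 of Bastos et al. states that
$$\|\Psi_D-\Psi_{AD}\|_\omega\le\mathcal O\!\left(N^{3/2}\,T\left(\frac{\omega^{1/2}}{\Delta_G}+\frac{\omega^{2}}{\Delta_J}\right)\right)\delta,\tag{1}$$
with $\omega=\omega_{\max}=2\pi$. The norm in their proof is the Frobenius norm, with the sum over time frequencies replaced by an integral of total mass $\omega$. On $M$ frequencies this is
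$$\|\Psi_D-\Psi_{AD}\|_\omega^2=\frac{\omega}{M}\sum_{k,l}\|\psi_{kl}-w_{kl}\|^2 .$$
The choice $\omega=M$ gives the ordinary Frobenius norm, and (1) with $\omega=M=T$ is exactly the discrete bound in their Appendix B.

## 4 Theoretical Framework: A Counting Perspective

An eigenvector of $A$ is almost an eigenvector of any nearby matrix $B$. If we expand it in an orthonormal eigenbasis of $B$, its mass must therefore sit on nearby eigenvalues. When the eigenvalues of $A$ are well separated, each needs an eigenvalue of $B$ to itself, and none are left over. This gives the following result, which is proved in Appendix A together with the theorems.

**Lemma 1** (Pairing of eigenbases). *Let $B\in\mathbb C^{n\times n}$ have an orthonormal eigenbasis $v_1,\dots,v_n$. Let $A\in\mathbb C^{n\times n}$ satisfy $\operatorname{gap}(A)\ge\gamma$ and $\|A-B\|\le\eta<\gamma/2$. Then the unit eigenvectors $w_i$ of $A$ can be numbered so that $\langle v_i,w_i\rangle\neq0$. When their phases make these inner products positive,*
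$$\|v_i-w_i\|\le2\sqrt2\,\eta/\gamma\qquad\text{for all }i.$$
*If $A$ and $B$ are Hermitian, this numbering pairs their eigenvalues in increasing order.*

Only $A$ needs a gap, and only $B$ needs an orthonormal eigenbasis. This suits our problem, where the hypothesis gives a gap for the evolving joint Laplacian and the frozen one has an explicit orthonormal eigenbasis.

## 5 Bounding the Error of the Evolving Graph Fourier Transform

We now apply Lemma 1 once to the snapshots and once to the joint Laplacian.

**Theorem 1.** *The rows of $\Psi_{AD}$ can be ordered and phased so that, for all $k$ and $l$,*
$$\|\psi_{kl}-w_{kl}\|\le4T\delta\left(\frac1{\Delta_G}+\frac1{\Delta_J}\right).\tag{2}$$
*Consequently, for every $\omega>0$,*
$$\|\Psi_D-\Psi_{AD}\|_\omega\le4\sqrt{N\omega}\;T\delta\left(\frac1{\Delta_G}+\frac1{\Delta_J}\right).\tag{3}$$

Since $N^{1/2}\le N^{3/2}$ and $\omega^{1/2}\le\omega^2$ for $\omega\ge1$, inequality (3) implies (1). Taking $\omega=2\pi$ gives the theorem of Bastos et al., and taking $\omega=M=T$ gives its discrete form. The constant does not depend on the number of samples or on the weight of the time edges.

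The statement of Bastos et al. does not name its norm. One could read it more strictly than their proof does, with $\omega=2\pi$ on the right of (1) and the unweighted Frobenius norm on the left. For the symmetric joint Laplacian, this reading is also true.

**Theorem 2.** *Let $R$ be a real symmetric circulant. With the rows aligned as in Theorem 1,*
$$\|\Psi_D-\Psi_{AD}\|_F\le6\sqrt N\,T\delta\left(\frac1{\Delta_G}+\frac1{\Delta_J}\right).\tag{4}$$
*If $M\ge3$, then $\Delta_J\le T\delta/\sqrt M$, and every choice of order and phases satisfies*
$$\|\Psi_D-\Psi_{AD}\|_F\le2\sqrt{NM}\le2\sqrt N\,T\delta/\Delta_J.\tag{5}$$

The proof of (5) does not use Lemma 1, and it shows a limitation of the original theorem. On an undirected ring with $M\ge3$, slowing the evolution closes the gap $\Delta_J$ at least as fast, so the bound never improves on the trivial one. In fact the two transforms stay apart there (Property 2). On a directed ring the error can tend to zero with $\delta$. In that case a two-node graph attains (3) up to a constant, and (4) is false (Property 3).

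## 6 Conclusion

The error bound for the *EFT* follows from one Parseval identity and a count of disjoint discs. The argument needs no derivatives and no gap along a deformation, and it gives a stronger estimate. For undirected time edges, a useful approximation theorem would have to treat the frequencies $k$ and $-k$ together, comparing eigenspaces in place of single eigenvectors. We leave this to future work.

## References

A. Bastos, K. Singh, A. Nadgeri, M. Singh and T. Suzumura. Beyond spatio-temporal representations: Evolving Fourier transform for temporal graphs. *ICLR*, 2024. arXiv:2402.16078.

F. L. Bauer and C. T. Fike. Norms and exclusion theorems. *Numerische Mathematik*, 2:137–141, 1960.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.

E. M. Harrell II. Commutators, eigenvalue gaps, and mean curvature in the theory of Schrödinger operators. arXiv:math/0312372, 2003.

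Z. Kuncheva and O. Kounchev. Spectral properties of the Laplacian of temporal networks following a constant block Jacobi model. arXiv:2301.13159, 2023.

D. Li, S. Zheng, C. Xu, J. Bian and R. Jiang. Routing channel-patch dependencies in time series forecasting with graph spectral decomposition. arXiv:2603.13702, 2026.

A. Loukas and D. Foucard. Frequency analysis of time-varying graph signals. *IEEE GlobalSIP*, pp. 346–350, 2016.

Y. Yu, T. Wang and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102:315–323, 2015. arXiv:1405.0680.

## A Theoretical Proofs

### A.1 The Error Bound

**Proof of Lemma 1.** Write $Bv_j=b_jv_j$ and $Aw_i=a_iw_i$. Since $(a_iI-B)w_i=(A-B)w_i$, Parseval's identity gives
$$\sum_j|a_i-b_j|^2\,|\langle v_j,w_i\rangle|^2=\|(A-B)w_i\|^2\le\eta^2.\tag{6}$$
The weights $|\langle v_j,w_i\rangle|^2$ sum to one, so the closed disc of radius $\eta$ about $a_i$ contains some $b_j$. The $n$ discs are disjoint and there are only $n$ indices $j$, so each disc contains exactly one. Renumber the $a_i$ so that this one is $b_i$. If all the eigenvalues are real, disjointness makes this pairing order preserving.

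For $j\ne i$ we now have $|a_i-b_j|\ge\gamma-\eta>\gamma/2$. With $c=|\langle v_i,w_i\rangle|$, inequality (6) yields $1-c^2\le4\eta^2/\gamma^2<1$. Hence $c>0$, and once $\langle v_i,w_i\rangle=c$,
$$\|v_i-w_i\|^2=2(1-c)\le2(1-c^2)\le8\eta^2/\gamma^2.\qquad\blacksquare$$

**Proof of Theorem 1.** Put $\eta=T\delta$, so that $\|L_t-L_0\|\le\eta$ for all $t$. If $2\eta\ge\min(\Delta_G,\Delta_J)$, the right side of (2) is at least $2$, and any two unit vectors satisfy (2). So assume $2\eta<\min(\Delta_G,\Delta_J)$, and let $v_{kl}(t)=f_k(t)\,u_l(0)$.

Lemma 1 with $A=L_0$ and $B=L_t$ gives $\|u_l(t)-u_l(0)\|\le2\sqrt2\,\eta/\Delta_G$ for every $t$. Since $\|f_k\|=1$,
$$\|\psi_{kl}-v_{kl}\|\le2\sqrt2\,\eta/\Delta_G.$$
The $v_{kl}$ form an orthonormal eigenbasis of $J_0=R\otimes I_N+I_M\otimes L_0$, and $J-J_0=\operatorname{diag}_t(L_t-L_0)$ has norm at most $\eta$. Lemma 1 with $A=J$ and $B=J_0$ therefore orders and phases the $w_{kl}$ so that
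$$\|v_{kl}-w_{kl}\|\le2\sqrt2\,\eta/\Delta_J.$$
Adding the two estimates gives (2). Summing the squares of (2) over the $NM$ rows, each with weight $\omega/M$, gives (3). $\blacksquare$

**Remark 1.** Suppose $L_t$ is given for all $t\in[0,T]$, the gap $\Delta_G$ is taken over that interval, and the signs of $u_l(t)$ are chosen by continuity. The trivial case above does not depend on signs. In the other case, Lemma 1 shows that $\langle u_l(0),u_l(t)\rangle$ never vanishes, so it stays positive. Theorem 1 therefore holds for this convention too.

### A.2 The Unweighted Norm

**Proof of Theorem 2.** For $M\le2$, inequality (4) follows from (3) with $\omega=M$, because $4\sqrt2<6$.

Let $M\ge3$ and $K=(S-S^\top)\otimes I_N$, so that $\|K\|_F^2=2NM$. Write $K$ in a real orthonormal eigenbasis of $J$, with eigenvalues $a_i$. It is skew-symmetric, so its diagonal vanishes, and $(JK-KJ)_{ij}=(a_i-a_j)K_{ij}$. Hence $\Delta_J\|K\|_F\le\|JK-KJ\|_F$.

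The matrix $K$ commutes with $R\otimes I_N$, so only $\operatorname{diag}_t(L_t)$ contributes to the commutator. With $h=T/M$ and times taken modulo $T$,
$$2NM\Delta_J^2\le2\sum_t\|L_{t+h}-L_t\|_F^2\le2Nh^2\delta^2\big((M-1)+(M-1)^2\big)\le2NT^2\delta^2 .$$
Here we used $\|X\|_F^2\le N\|X\|^2$, and the term $(M-1)^2$ accounts for the step that closes the ring. Thus $\Delta_J\le T\delta/\sqrt M$. Both $\Psi_D$ and $\Psi_{AD}$ have Frobenius norm $\sqrt{NM}$, which gives (5) and hence (4). $\blacksquare$

## B Properties of the Bound

The following properties describe the scope of the bound. Appendix A does not depend on them.

**Property 1** (Unsampled time). *Let $J=R+L_t$ act on $L^2([0,T];\mathbb C^N)$, where $R$ is $-d^2/dt^2$ or $d/dt$ with periodic boundary conditions. Take $f_k(t)=T^{-1/2}e^{-2\pi\mathrm ikt/T}$ for $k\in\mathbb Z$, choose the $u_l$ measurably, and define the gaps as infima. Then (2) holds. So does (3), with $\omega/M$ replaced by any nonnegative weights on the frequencies $k$ of total mass $\omega$.*

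**Property 2** (Separation on the undirected ring). *If $R$ is a real symmetric circulant and $2k\not\equiv0\pmod M$, then $\psi_{kl}$ is at distance at least $\sqrt{2-\sqrt2}$ from every unit eigenvector of $J$.*

**Property 3** (Sharpness on the directed ring). *Let $M=T\ge2$ and $R=I-S$. Let $L_t$ be the combinatorial Laplacian of a single edge of weight $(4+\delta t)/2$. As $\delta\to0$ with $M$ fixed, we eventually have $\Delta_J<\Delta_G$, and every choice of order and phases satisfies*
$$\|\Psi_D-\Psi_{AD}\|_\omega\ge(1-o(1))\,\frac{\sqrt\omega\;T\delta}{2\pi\,\Delta_J}.$$

Taking $\omega=M$ large in Property 3 shows that no absolute constant makes (4) true for directed rings.

### B.1 Proofs of Properties

**Proof of Property 1.** The $v_{kl}$ are still an orthonormal eigenbasis of $J_0=R+L_0$, and (6) is still Parseval's identity. Finite dimension was used only to pair the eigenvalues of $J$ bijectively with those of $J_0$, at distance at most $\eta$ when $2\eta<\Delta_J$. In both cases below the two spectra are countably infinite, so the trivial case is unchanged and only this pairing remains.

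Let $R=-d^2/dt^2$. Both operators are self-adjoint and bounded below, with compact resolvent, and $\|J-J_0\|\le\eta$. By the min–max principle, their $i$-th smallest eigenvalues differ by at most $\eta$.

Let $R=d/dt$. We use Floquet's change of variables. Solve $Y'=-L_tY$ with $Y(0)=I$, choose $Q$ with $e^{-TQ}=Y(T)$, and put $P(t)=Y(t)e^{tQ}$. Then $P$ is invertible, $P(T)=P(0)$, and $J(Py)=P(y'+Qy)$. The eigenvalues of $J$ therefore form $N$ classes under translation by $2\pi\mathrm i/T$, as do those of $J_0$.

By (6) and translation, each class of discs contains a whole class of eigenvalues of $J_0$, with one member in each disc. The discs are disjoint and there are $N$ classes on each side, so each class of discs contains exactly one. This is the required pairing. $\blacksquare$

**Proof of Property 2.** The matrix $J$ is real symmetric with simple spectrum, so each unit eigenvector $w$ is real up to a phase. Hence $|\langle\psi_{kl},w\rangle|=|\langle\overline{\psi_{kl}},w\rangle|$. The vectors $\psi_{kl}$ and $\overline{\psi_{kl}}=\psi_{-k,l}$ are orthonormal, so Bessel's inequality bounds this common value by $1/\sqrt2$. Thus $\|\psi_{kl}-w\|^2\ge2-\sqrt2$. $\blacksquare$

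**Proof of Property 3.** The matrix $L_t$ has eigenvalues $0$ and $4+\delta t$, with constant eigenvectors. So $\Delta_G=4$ and $\psi_{kl}=v_{kl}$. Put $\zeta=e^{2\pi\mathrm i/M}$ and $g=|1-\zeta|\le\min(2,\,2\pi/M)$. The eigenvalues of $J_0$ are $1-\zeta^k$ and $b_k=5-\zeta^k$, so $\Delta_J\to g$.

By the proof of Lemma 1, for each $k$ the matrix $J$ has an eigenpair $(a,w)$, with $\|w\|=1$, that tends to $(b_k,v_{k2})$. Then
$$(a-b_{k+1})\langle v_{k+1,2},w\rangle=\langle v_{k+1,2},(J-J_0)w\rangle=\frac{\delta}{M}\sum_{t=0}^{M-1}t\,\zeta^t+o(\delta)=\frac{\delta}{\zeta-1}+o(\delta).$$
It follows that
$$|\langle v_{k+1,2},w\rangle|=(1+o(1))\frac{\delta}{g^2}\ge(1-o(1))\frac{T\delta}{2\pi\Delta_J}.$$
Since $v_{k+1,2}\perp\psi_{k2}$, this is a lower bound on the distance from $\psi_{k2}$ to any multiple of $w$. The distance from $\psi_{k2}$ to the other unit eigenvectors tends to $\sqrt2$. Summing the squares over the $M$ values of $k$, each with weight $\omega/M$, proves the claim. $\blacksquare$
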